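# Optimal Rates for Derivatives of Tensor Spline Regression Estimators with Freely Chosen Knots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a regression function on $[0,1]^d$, $d\ge2$, and let $K$ be a constant-coefficient differential operator of order $m\ge1$. We estimate $K(f)$ by $K(\hat f)$, where $\hat f$ is a least squares tensor spline of sufficiently high order. The knots may depend on the data in any way, provided that every cell has volume at least $(\log n)^2/n$. The loss is the $L_t$ norm, $t\ge2$, and $f$ ranges over a Besov ball in $L_p$, $1\le p<t$, smooth enough to make $f$ bounded and its $m$-th derivatives estimable in $L_t$.

We find the exact exponent of the best rate that a choice of knots can give. For design densities with $m$ bounded derivatives, this is done for every $K$. For densities that are only bounded away from zero and infinity, it is done for every homogeneous $K$, and for every $K$ under a further smoothness condition on $f$. The exponent depends on the terms present in $K$, not only on its order. For the second class of designs it solves a nonlinear system, can be strictly smaller, and can be irrational when all parameters are rational. The lower bounds hold for all admissible knots simultaneously. An explicit rule, which uses the parameters of the class, attains the rates up to logarithmic factors.

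## 1. Introduction

Consider a random sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the distribution of $(X,Y)$, where $X$ has density $g$ on $[0,1]^d$ and $f(x)=E(Y\mid X=x)$. A simple way to estimate a derivative $K(f)$ is to fit a tensor spline by least squares and differentiate it. Koo (1990) showed that, with equally spaced knots, this achieves the optimal $L_2$ and $L_\infty$ rates of Stone (1982) over Hölder classes. These rates depend on $K$ only through its order, and $g$ need only be bounded away from zero and infinity. The theory for nearly uniform knots was developed further by Huang (2003), Belloni et al. (2015), Chen and Christensen (2015) and Cattaneo, Farrell and Feng (2020).

In Koo's implementation, however, the number and positions of the knots were chosen from the data. Such a choice matters when the smoothness of $f$ varies from place to place. Linear estimators are then suboptimal; see Donoho et al. (1995) and Donoho (1995). In one variable, free knots overcome this difficulty; see Petrushev (1988) and Mammen and van de Geer (1997). Stone and Huang (2002) bound the error of free knot estimators in terms of the best approximation error, and He, Yang and Kang (2024) give a recent method for selecting tensor knots. In several variables the power of free knots is less well understood, as Magueresse and Badia (2025) point out. We know of no earlier determination of the best rate for derivatives.

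This paper determines its exponent. For example, take cubic splines in two variables, $L_2$ loss, and functions of smoothness $7/2$ in $L_1$. The best rate over all admissible choices of knots is $n^{-\rho+o(1)}$, with the following values of $1/\rho$.

| $K$ | $g$ has two bounded derivatives | $g$ only bounded above and below |
|---|---|---|
| $\partial_1\partial_2$ | $10$ | $2+6\sqrt2$ |
| $\partial_1^2$ | $11$ | $58/5$ |
| $\partial_1^2+\partial_2^2$ | $11$ | $5+3\sqrt5$ |

The classical values for second derivatives are $14$ for linear estimators and $10$ for unrestricted ones. Thus both features of the fixed knot theory disappear: operators of the same order have different exponents, and the regularity of the design changes the exponent.

The reason is that a knot inserted to resolve a local feature cuts the whole cube. Close knots create thin slabs, in which differentiation across the slab amplifies every error. If $g$ is rough, an unresolved oscillation of $f$ along a slab can combine with an oscillation of $g$ to produce a false oscillation of $\hat f$ across it. To prevent this, knots must be added in another direction. These create further thin slabs, and the process repeats. Its limit determines the exponent.

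Several tools come from earlier work. Exponential decay of inverse Gram matrices is due to Descloux (1972) and Demko, Moss and Smith (1984), and its use on graded meshes follows Crouzeix and Thomée (1987). Keeping a prescribed number of large coefficients at each level follows Birgé and Massart (2000). Lemma 4 uses the superapproximation idea of Nitsche and Schatz (1974). The index $s_1$ below is closely related to singular value estimates of Birman and Solomyak (1977).

We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le C(\log n)^Cb$. Positive constants $c,C$ do not depend on $n$ or on the knots, and $n$ is always sufficiently large. Section 2 contains the theorems and their proofs, with the main result in Theorem 4. Technical lemmas are in the appendix.

## 2. Statement of Results

Let $d\ge2$ and $K=\sum_{\alpha\in A}\mu_\alpha D^\alpha$, where $A$ is finite, the $\mu_\alpha$ are real and nonzero, and $m=\max_A|\alpha|\ge1$. Write $K(i\zeta)=\sum\mu_\alpha(i\zeta)^\alpha$ for the symbol. Call $K$ homogeneous if $|\alpha|=m$ throughout $A$. Fix $1\le p<t$, $2\le t\le\infty$, a smoothness $s$ and a spline order $q$. Set
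$$\Delta=1/p-1/t,\qquad \sigma=s-d/p,\qquad s_0=s-d\Delta,\qquad s_1=s_0+\Delta .$$
It is assumed throughout that
$$\sigma>0,\qquad s_0>m,\qquad q>s,\qquad q\ge m+2. \tag{1}$$
Fix also $L>0$ and $\kappa>1$.

**Condition 1.** $f$ is continuous, $\|f\|_p\le L$, and its $q$-th modulus of smoothness satisfies $\omega_q(f,h)_p\le Lh^s$ for $h>0$.

**Condition 2.** $\kappa^{-1}\le g\le\kappa$ on $[0,1]^d$.

**Condition 3.** The error $\varepsilon=Y-f(X)$ satisfies $E[\exp(|\varepsilon|/L)\mid X]\le2$.

**Condition 4.** $g$ has continuous derivatives up to order $m$, all bounded by $\kappa$.

Let $\mathcal P_0$ be the class of distributions satisfying Conditions 1–3, and $\mathcal P_1$ the subclass satisfying Condition 4. Condition 1 describes a ball in $B^s_{p,\infty}$. By (1), this ball is bounded in $L_\infty$ and in the Sobolev space $W^m_t$. The norm of $W^k_t$ is written $\|\cdot\|_{k,t}$.

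A *knot set* is $T=(T_1,\dots,T_d)$, where each $T_r\subset[0,1]$ is finite and contains $0$ and $1$. Let $S(T)$ be the tensor product of the spaces of $C^{q-2}$ splines of degree less than $q$ with these knots. A *cell* is a product of knot intervals. Call $T$ *admissible* if each cell has volume at least $v_n=(\log n)^2/n$.

Let $\hat f_T$ minimize $\sum_i(Y_i-v(X_i))^2$ over $v\in S(T)$. By Lemma 1, with probability tending to one it is unique for all admissible $T$. Let $\Pi_T$ be the orthogonal projection onto $S(T)$ in $L_2(g)$. For $g=1$ this projection is written $Q=Q_1\cdots Q_d$, where $Q_r$ acts on the $r$-th variable. Let $h_r(x_r)$ be the length of the knot interval containing $x_r$, and put $h^{-\alpha}=\prod_rh_r^{-\alpha_r}$.

For $\lambda\in(0,1)^d$ define
$$\Gamma(\lambda)=\min_{\alpha\in A}\Big\{2(m-|\alpha|)+\sum_{r=1}^d\min\big((1+2\alpha_r)\lambda_r,\ 2/t\big)\Big\},\qquad 
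\rho(\lambda)=\frac{s_0-m}{2s_0+d-\Gamma(\lambda)}. \tag{2}$$
Two vectors $\lambda$ will occur. The first has $\lambda_r^\circ=\Delta/(s_1-m)$ for all $r$. The second, $\lambda^*$, solves $\lambda=\Psi(\lambda)$, where
$$\frac{\Delta}{\Psi_r(\lambda)}=s_1-\min_{\alpha\in A,\ |\alpha|=m}\Big\{\alpha_r+\sum_{u\ne r}\min(\alpha_u\lambda_u,\ 1/t)\Big\}. \tag{3}$$

This system has a unique positive solution. To see this, suppose that $k$ of the $\alpha_u$, $u\neq r$, are nonzero. Then $s_1$ minus the expression in braces is at least $s_1-m+k/t$, because $t\ge2$. That expression is $(k/t)$-Lipschitz in $(\log\lambda_u)_u$ for the maximum norm. Hence $\Psi$ is a contraction in logarithmic coordinates, and its iterates converge to $\lambda^*$. Also $0<\Psi_r\le\lambda_r^\circ<1$.

We now define a knot rule for $\lambda\in\{\lambda^\circ,\lambda^*\}$. Let $J$ be the largest integer with $2^{J(2s_0+d-\Gamma(\lambda))}\le n$, and put
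$$j_r=\lceil(1-\lambda_r)J\rceil,\qquad M_{rj}=\big\lceil2^{(J-j)(1-\lambda_r)/\lambda_r}\big\rceil .$$
For $j\le J$, let $\hat f_j$ be the least squares fit with uniform knot spacing $2^{-j}$. Expand $\hat f_j-\hat f_{j-1}=\sum_k\hat c_{jk}B_{jk}$ in the tensor B-splines of that grid. For each direction $r$ proceed as follows.

1. At each level $j_r<j\le J$, select the $M_{rj}$ B-splines with the largest $|\hat c_{jk}|$, breaking ties in a fixed order.
2. For $j_r<i\le J$, let $E_i$ consist of the knots in direction $r$ of the B-splines selected at levels $j\ge i$. For $0\le i\le j_r$, put $E_i=[0,1]$.
3. Let $T_r$ be the union, over $0\le i\le J$, of the multiples of $2^{-i}$ in $[0,1]$ that lie within $2^{-i}\log n$ of $E_i$.

The estimator is $\hat f_T$, computed from the same sample. In all, $O(\log n)$ linear least squares fits are needed.

**Theorem 1.** *Use the rule with $\lambda=\lambda^\circ$ over $\mathcal P_1$, or with $\lambda=\lambda^*$ over $\mathcal P_0$. In the second case assume that*
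$$K\text{ is homogeneous}\quad\text{or}\quad s_0\ge m+(m-1)\Delta. \tag{4}$$
*Then $T$ is admissible, and $\|K(\hat f_T)-K(f)\|_t\preceq n^{-\rho(\lambda)}$ with probability tending to one uniformly over the class.*

**Proof.** We work on the event of Lemma 1. Since $\Gamma\le2d/t$, we have $2^{J(2\sigma+d)}\le n$. So $T$ and the uniform grids used are admissible. By Lemma 5, $T$ is graded in the sense of the appendix, and
$$\|h_r^{-a}\|_{L_t(I)}\preceq2^{J(a-1/t)+(J-j)(1/t-a\lambda_r)_+}\qquad(a\ge0,\ |I|=2^{-j},\ 0\le j\le J). \tag{5}$$
Put $\delta=2^{-J(s_0-m)}$, which has the order of $n^{-\rho(\lambda)}$. For $\alpha\in A$, Lemma 3(c) and (5) with $j=0$ give
$$\|D^\alpha(\hat f_T-\Pi_Tf)\|_t\preceq n^{-1/2}\prod_r\|h_r^{-1/2-\alpha_r}\|_t\preceq n^{-1/2}2^{J(d+2m-\Gamma)/2}\le\delta .$$
It remains to bound $D^\alpha(\Pi_Tf-f)$.

Let $f_j$ be the $L_2(g)$ projection of $f$ for the uniform grid of level $j$, and write $f_j-f_{j-1}=\sum_kc_{jk}B_{jk}$. The $L_p$ distance from $f$ to these splines is $O(\omega_q(f,2^{-j})_p)$; see DeVore and Popov (1988, Section 4). Lemma 3 and stability of the B-spline basis therefore give
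$$\|c_j\|_{\ell_p}\lesssim2^{-j\sigma},\qquad\|\hat c_j-c_j\|_{\ell_\infty}\preceq(2^{jd}/n)^{1/2}, \tag{6}$$
the first for all $j$ and the second for $j\le J$. In particular $f_j\to f$ uniformly and in $W^m_t$.

We claim that
$$(2^{jd}/n)^{1/2}\lesssim2^{-j\sigma}M_{rj}^{-1/p}\qquad(j_r<j\le J). \tag{7}$$
Apart from rounding, the logarithms of both sides are affine in $j$. At $j=J$ the inequality has been noted already. At $j=(1-\lambda_r)J$ it follows from $(1-\lambda_r)b\le2s_0+d-\Gamma$, where
$$b=2\sigma+2/p+d=2s_1+d-2(d-1)/t\ge2s_1+1 .$$
For either choice of $\lambda$, some $\alpha\in A$ with $|\alpha|=m$ satisfies $\lambda_r(s_1-\alpha_r)\ge\Delta$. Since $\Gamma\le(1+2\alpha_r)\lambda_r+2(d-1)/t$, we obtain
$$2s_0+d-\Gamma\ge b-2\Delta-(1+2\alpha_r)\lambda_r\ge b-(2s_1+1)\lambda_r\ge(1-\lambda_r)b .$$
This proves (7).

Let $c_j^{(r)}$ be $c_j$ with the entries selected for direction $r$ set to zero. For $j>J$ nothing is selected, and $M_{rj}=1$. For $j_r<j\le J$, an unselected entry is at most $2\|\hat c_j-c_j\|_{\ell_\infty}+M_{rj}^{-1/p}\|c_j\|_{\ell_p}$ in absolute value. By (6), (7) and interpolation between $\ell_p$ and $\ell_\infty$,
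$$\|c_j^{(r)}\|_{\ell_t}\preceq2^{-j\sigma}M_{rj}^{-\Delta}\qquad(j>j_r). \tag{8}$$

Put $f^{(r)}=\sum_{j>j_r}\sum_kc^{(r)}_{jk}B_{jk}$. As a function of $x_r$, $f-f^{(r)}$ is a spline with knots $T_r$. Let $F=f^{(r)}$ for an $r$ with the largest $\lambda_r$. The selected sets are nested, so $f-F\in S(T)$. By (8), a level $j\le J$ contributes
$$\preceq\delta\,2^{(J-j)(s_1-m-\Delta/\lambda_r)}\le\delta$$
to $\|F\|_{m,t}$. The levels $j>J$ contribute a geometric series of order $\delta$. Thus $\|F\|_{m,t}\preceq\delta$. Since $\Pi_Tf-f=\Pi_TF-F$, Lemma 4 proves the theorem for $\mathcal P_1$.

For $\mathcal P_0$, write
$$\Pi_Tf-f=(QF-F)+\Pi_T(f-Qf),\qquad f-Qf=\sum_rQ_1\cdots Q_{r-1}(1-Q_r)f^{(r)} .$$
Lemma 3(a),(b) gives
$$\|D^\alpha(\Pi_Tf-f)\|_t\lesssim\|F\|_{m,t}+\sum_r\Big\|\partial_r^{\alpha_r}f^{(r)}\prod_{u\ne r}h_u^{-\alpha_u}\Big\|_t .$$
In the $r$-th summand, the levels $j>J$ contribute $\preceq\delta$, since $h_u\ge2^{-J}$ and $s_0>m$. For $j_r<j\le J$, use (8), (5) in the directions $u\ne r$, and the bounded overlap of the $B_{jk}$. Level $j$ then contributes
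$$\preceq2^{-J(s_0-|\alpha|)+(J-j)E},\qquad E=s_1-\alpha_r-\sum_{u\ne r}\min(\alpha_u\lambda_u,1/t)-\Delta/\lambda_r .$$
If $|\alpha|=m$, then $E\le0$ by (3). If $|\alpha|<m$, then $J-j\le\lambda_rJ$ and (4) give
$$(J-j)E\le J(\lambda_r^\circ s_1-\Delta)=Jm\Delta/(s_1-m)\le J .$$
In both cases the contribution is $\preceq\delta$. Summing over the levels completes the proof. ∎

We turn to lower bounds. From now on the errors are independent of $X$ and normal with mean zero and a fixed positive variance, small enough for Condition 3. The functions $f$ and $g$ may depend on $n$, subject to Conditions 1 and 2. The next theorem shows that knots cannot be positioned so as to cancel the noise that they introduce.

**Theorem 2.** *With probability tending to one, the following holds for every admissible $T$ and every box $\Omega=\prod_rI_r\subset[0,1]^d$. If $I_r$ contains $N_r\ge(\log n)^2$ knots of $T_r$ for each $r$, then*
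$$\|K(\hat f_T)-K(f)\|_t\gtrsim n^{-1/2}|\Omega|^{1/t}\max_{\alpha\in A}\prod_r(N_r/|I_r|)^{1/2+\alpha_r}. \tag{9}$$

**Proof.** We first reduce to finitely many knot positions. Admissible knots are at least $1/n$ apart. Hence, by Markov's inequality for polynomials, the coefficients of $v\in S(T)$ in the tensor truncated power basis are at most $n^C\|v\|_2$. By Lemma 1, the empirical Gram matrix of this basis has eigenvalues in $[n^{-C},n^C]$. The basis functions and their derivatives of order at most $m\le q-2$ are Lipschitz in the knots. Also $\max_i|Y_i|\le n$ with probability tending to one.

Rounding the knots to multiples of $n^{-C_1}$, for a large integer $C_1$, therefore changes $K(\hat f_T)$ uniformly by at most $1/n$. This is negligible in (9). Rounding changes $N_r$ by at most two and leaves cell volumes at least $v_n/2$. So it suffices to treat rounded knots.

Fix $\ell\ge q$ with $2(\ell-q+1)^d>(\ell+q-1)^d$. A *block* is a run of $\ell$ consecutive knot intervals, and a *patch* $R$ is a product of blocks, with side lengths $w_1,\dots,w_d$. The restriction $S_R$ of $S(T)$ to $R$ has dimension $(\ell+q-1)^d$. Let $U_R\subset S_R$ be spanned by the tensor B-splines having $q+1$ distinct knots in each of the blocks. Its dimension is $(\ell-q+1)^d$, and its elements extend by zero to elements of $S(T)$.

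We use an inequality of Hörmander (1955). If $P$ is a polynomial of degree at most $m$ and $v\in C^m(\mathbb R^d)$ is supported in the unit cube, then $\|P^{(\alpha)}(D)v\|_2\le C_{m,d}\|P(D)v\|_2$ for every derivative $P^{(\alpha)}$ of $P$. Rescale $R$ to the unit cube, and take $\alpha$ maximal in $A$ for the coordinatewise order, so that $P^{(\alpha)}$ is constant. Since all $w_r\le1$, this gives
$$\|Kv\|_{L_2(R)}\gtrsim W_R\|v\|_{L_2(R)}\quad(v\in U_R),\qquad W_R=\max_{\alpha\in A}w^{-\alpha}. \tag{10}$$

Condition on a design for which (A.2) of Lemma 1 holds, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Put $Z_R=\{v\in S_R:Kv\perp KU_R\text{ in }L_2(R)\}$. By (10), $S_R=U_R\oplus Z_R$, so $\dim Z_R<\dim U_R$. Choose $\phi_R\in U_R$ with $\|\phi_R\|_n=1$ and empirically orthogonal to $Z_R$.

For $F\in L_2(R)$, let $v_F\in U_R$ be such that $Kv_F$ is the projection of $F$ on $KU_R$. Put $\Lambda_R(F)=\langle v_F,\phi_R\rangle_n$. Then
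$$|\Lambda_R(F)|\lesssim W_R^{-1}\|F\|_{L_2(R)},\qquad\Lambda_R(Kv)=\langle v,\phi_R\rangle_n\quad(v\in S_R).$$
Both $\phi_R$ and $\Lambda_R$ depend only on the design and on the knots in the blocks. By the normal equations,
$$\Lambda_R(K\hat f_T-Kf)=\langle\varepsilon,\phi_R\rangle_n+\langle f,\phi_R\rangle_n-\Lambda_R(Kf). \tag{11}$$

Fix $b_r\ge(\log n)^2/(4\ell)$ nonoverlapping blocks in each direction $r$, forming $B=\prod b_r$ patches. The right sides of (11) are independent normal variables with variance a constant times $1/n$. For small $c$, each lies in $[-cn^{-1/2},cn^{-1/2}]$ with probability at most $1/64$. The probability that at least half of them do so is at most $2^B64^{-B/2}=4^{-B}$.

There are at most $n^{C\sum b_r}$ choices of blocks. Since $d\ge2$, we have $B\gtrsim(\log n)^2\sum b_r$. By a union bound, with probability tending to one every such family has at least $B/2$ patches on which
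$$\|K\hat f_T-Kf\|_{L_2(R)}\gtrsim W_Rn^{-1/2}.$$

Finally, $I_r$ contains at least $N_r/(4\ell)$ nonoverlapping blocks of length at most $4\ell|I_r|/N_r$. Sum the squares over the corresponding patches, and use $\|\cdot\|_t\ge|\Omega|^{1/t-1/2}\|\cdot\|_{L_2(\Omega)}$. This gives (9). ∎

Fix $\rho'>0$. A sequence of outcomes and admissible knot sets, indexed by infinitely many $n$, is called *successful* if the outcomes lie in the events of Lemma 1 and Theorem 2 and
$$\|K(\hat f_T)-K(f)\|_t\le n^{-\rho'} .$$
Limits below are taken along such a sequence. The knots $T_r$ cut an interval $I=I_n$ into pieces. We say that $T_r$ has *resolution $z$ on $I$* if, for every $z'<z$, the pieces longer than $n^{-z'}$ have total length $o(|I|)$.

The following theorem shows how a rough design makes existing knots force further knots.

**Theorem 3.** *Fix $\theta\in(0,1/2)$, a direction $r$, and numbers $0<b_u<z_u$ $(1\le u\le d)$, $z>b_r$ and $\tau>0$. Suppose that, for some $\alpha\in A$,*
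$$\tau<\rho'+\sum_{u=1}^d(\alpha_uz_u-b_u/t). \tag{12}$$
*Put $a=n^{-\tau}/\log n$. There are nonrandom $\xi\in\mathbb R^d$ and $\nu\in[n^z,2n^z]$ with the following property. Let $\Omega=\prod I_u$ with $|I_u|=n^{-b_u}$, and suppose that on $\Omega$*
$$f(x)=a\cos\nu x_r,\qquad g(x)\propto1+2\theta\cos(\xi\cdot x+\nu x_r).$$
*If in a successful sequence each $T_u$ has resolution $z_u$ on $I_u$, then $T_r$ has resolution $z$ on $I_r$.*

**Proof.** Choose $z_u'\in(b_u,z_u)$ so that (12) holds with $z_u'$ in place of $z_u$. Let $e_r$ be the $r$-th unit vector. We can choose $\xi_u\in[n^{z_u'},2n^{z_u'}]$ and $\nu\in[n^z,2n^z]$ so that
$$|K(i\zeta)|\gtrsim\max_{\beta\in A}|\zeta^\beta|\quad\text{for }\ \pm\zeta\in\{\xi,\ \xi+2\nu e_r,\ 2\xi+\nu e_r\}. \tag{13}$$
Indeed, draw these numbers independently and uniformly. After its coordinates are rescaled, each of the three vectors has a bounded density on $[1,6]^d$. For polynomials $P$ of degree at most $m$ whose largest coefficient has modulus one, the measure of $\{|P|\le c\}$ in this cube tends to zero with $c$, uniformly by compactness. So (13) holds with positive probability.

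By (12), for some $c>0$,
$$n^{-\rho'}\le n^{-c}a|\Omega|^{1/t}\xi^\alpha. \tag{14}$$
Put $f_\Omega=f1_\Omega$, $\eta=\Pi_Tf_\Omega-f_\Omega$ and $V=a|\Omega|^{1/2}$. Then $\|\eta\|_2\lesssim V$. By Lemma 6(b), it suffices to show that $\|\eta\|_2=o(V)$.

*Step 1: localization.* Let $\Omega'$ be obtained by shrinking $\Omega$ about its center by any fixed ratio less than one. We show that
$$\|\hat f_T-f-\eta\|_{L_2(\Omega')}=o(V). \tag{15}$$
On $\Omega$ this function equals $v=\hat f_T-\Pi_Tf_\Omega$. Write $P_n$ and $P$ for empirical and population means. For $\phi\in S(T)$,
$$\langle v,\phi\rangle_n=P_n(\phi\varepsilon)+(P_n-P)(\phi f)+P\big(\phi(f-f_\Omega)\big)-(P_n-P)(\phi\,\Pi_Tf_\Omega).$$
By Lemma 1, we may apply Lemma 2 with
$$\beta_R\lesssim(\log n/n)^{1/2}+\|f-f_\Omega\|_{L_2(R)}+(\log n)^{-1/2}\|\Pi_Tf_\Omega\|_{L_2(R)} .$$

The third term contributes $o(V)$ to (15), by Young's inequality. The second vanishes on cells contained in $\Omega$. By Lemma 6(a), any other cell is separated from the cells meeting $\Omega'$ by at least $n^{c'}$ knots in some direction, with $c'>0$. So the second term contributes less than any power of $1/n$.

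The first term contributes $O((\log n\prod_uN_u/n)^{1/2})$, where $N_u$ counts the knots in $I_u$. Lemma 6(a) gives $N_u/|I_u|\gtrsim\xi_u$. Hence (9), success and (14) imply
$$\Big(\prod_uN_u/n\Big)^{1/2}\lesssim n^{-\rho'}|\Omega|^{1/2-1/t}/\xi^\alpha\le n^{-c}V .$$
This proves (15).

*Step 2: three frequencies are absent from $\eta$.* Let $\zeta$ be as in (13). Let $\chi$ be a fixed smooth function with compact support in the open unit cube, rescaled to $\Omega$. Since $|\zeta_u||I_u|\to\infty$, Leibniz's rule and (13) give, for the transpose $K^*$ of $K$,
$$K^*(\chi e^{i\zeta\cdot x})=K(-i\zeta)\,(\chi+o(1))\,e^{i\zeta\cdot x}.$$
The $o(1)$ term is uniform and vanishes off the support of $\chi$. By integration by parts, success and (14),
$$\Big|\int(\hat f_T-f)K^*(\chi e^{i\zeta\cdot x})\Big|\lesssim n^{-\rho'}|\Omega|^{1-1/t}=o(a|\Omega|\xi^\alpha).$$
Now (13) and (15) give $\int\eta\chi e^{i\zeta\cdot x}=o(a|\Omega|)$. The mean square of $1-\chi$ on $\Omega$ can be made arbitrarily small, and $\|\eta\|_2\lesssim V$. Therefore
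$$\int_\Omega\eta\,e^{i\zeta\cdot x}\,dx=o(a|\Omega|). \tag{16}$$

*Step 3: these frequencies control the whole error.* Put $\psi=\theta^{-1}a\cos(\xi\cdot x)1_\Omega$. By Lemma 6(a) and tensor products, there is $w\in S(T)$ with $\|w-\psi\|_2=o(V)$. Since $\eta$ is orthogonal to $S(T)$ in $L_2(g)$,
$$\int\eta^2g=-\int\eta(f_\Omega-w)g=-\int_\Omega\eta(f-\psi)g+o(V^2).$$
On $\Omega$, the function $(f-\psi)g$ is a bounded constant times $a$ times
$$\begin{aligned}&\big(\cos\nu x_r-\theta^{-1}\cos(\xi\cdot x)\big)\big(1+2\theta\cos(\xi\cdot x+\nu x_r)\big)\\&\qquad=(\theta-\theta^{-1})\cos(\xi\cdot x)+\theta\cos(\xi\cdot x+2\nu x_r)-\cos(2\xi\cdot x+\nu x_r).\end{aligned}$$
The frequency $\nu e_r$ has cancelled, and (16) applies to each remaining term. Thus $\int\eta^2g=o(V^2)$. ∎

We can now determine the rates. Call $\rho$ the *optimal exponent* over a class $\mathcal P$ if both of the following hold.

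- Some rule selects an admissible $T$ from the data so that $\|K(\hat f_T)-K(f)\|_t\preceq n^{-\rho}$, with probability tending to one uniformly over $\mathcal P$.
- For each $\rho'>\rho$ there is a sequence of distributions in $\mathcal P$ under which, with probability tending to one, $\|K(\hat f_T)-K(f)\|_t>n^{-\rho'}$ for all admissible $T$.

The second requirement covers even a rule that knows $f$, $g$ and the errors.

**Theorem 4.** *Let $d\ge2$, $m\ge1$, $1\le p<t$ and $2\le t\le\infty$, and assume (1).*

*(a) The optimal exponent over $\mathcal P_1$ is $\rho(\lambda^\circ)$. The lower bound holds with a uniform design.*

*(b) If (4) holds, the optimal exponent over $\mathcal P_0$ is $\rho(\lambda^*)$. The lower bound holds without (4).*

**Proof.** Theorem 1 gives the upper bounds. For the lower bounds, let $\lambda=\lambda^\circ$ in (a) and $\lambda=\lambda^*$ in (b). Fix $\rho'>\rho(\lambda)$ and put $y=\rho'/(s_0-m)$. It suffices to construct distributions for which no successful sequence exists. Fix $\theta>0$ with $\kappa^{-1}<1-2\theta$ and $1+2\theta<\kappa$.

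*Building blocks.* Let $0<b<z$. Let $\Omega_0$ be a box with side $n^{-b}$ in direction $r$ and side $n^{-z}$ in the other directions. Take a sinusoid with frequency $O(n^z)$ and amplitude
$$a=n^{-\tau(b,z)}/\log n,\qquad\tau(b,z)=\sigma z+(z-b)/p .$$
Multiply it by a rescaled smooth cutoff that equals one on $\Omega_0$ and vanishes off the doubled box. Call the product a *$(b,z)$-wave*. Its $L_p$ norm tends to zero, and its $q$-th modulus of smoothness in $L_p$ is at most
$$Ca|\Omega_0|^{1/p}\min(1,(hn^z)^q)\le Ch^s/\log n .$$
So a sum of a fixed number of waves satisfies Condition 1.

A *pattern* in an open box $O$ is a sequence of pairs $(f^O,g^O)$ supported in $O$. Here $f^O$ is a sum of a fixed number of waves, $|g^O|\le2\theta$, and the support of $g^O$ has volume tending to zero. The pattern is *present* if $f=f^O$ and $g\propto1+g^O$ on $O$. Finitely many patterns in disjoint boxes can be made present at once within $\mathcal P_0$, by adding them and normalizing $g$.

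Say that $(b,z)$ is *forced in direction $r$* if, for every open box $O\subset(0,1)^d$ and every point in its $r$-th side, there is a pattern in $O$ with the following property. Whenever it is present, $T_r$ has resolution $z$, in every successful sequence, on the interval of length $n^{-b}$ centered at that point. For $0<l<1$ define the triangle
$$\mathcal D(l)=\{(b,z):0<b<z<y-l(y-b)\}.$$

*The triangle $\mathcal D(\lambda_r^\circ)$ is forced in direction $r$, with $g^O=0$.* This triangle consists of the pairs $0<b<z$ with $(s_1-m)z-\Delta b<\rho'$. Use one $(b,z)$-wave with frequency $n^z\zeta_0$, where $\zeta_0$ has nonzero coordinates and is not a zero of the principal symbol of $K$. On $\Omega_0$, $K(f)$ is a sinusoid with amplitude of order $an^{mz}$. By Hölder's inequality, success gives
$$\|K(\hat f_T)-K(f)\|_{L_2(\Omega_0)}\le n^{-\rho'}|\Omega_0|^{1/2-1/t}=o(an^{mz}|\Omega_0|^{1/2}).$$
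Lemma 6(b) yields resolution $z$.

*If $\mathcal D(l_u)$ is forced in direction $u$ for every $u$, then $\mathcal D(\Psi_r(l))$ is forced in direction $r$.* Let $\alpha$ attain the minimum in (3) at $l=(l_1,\dots,l_d)$, and fix $(b,z^*)\in\mathcal D(\Psi_r(l))$. For $b<z\le z^*$ and $u\ne r$, put
$$\begin{aligned}H_u(z)&=\sup\{\alpha_uz_u-b_u/t:\ (b_u,z_u)\in\mathcal D(l_u),\ b_u\ge z\}\\&=(\alpha_u-1/t)y+(y-z)(1/t-\alpha_ul_u)_+ .\end{aligned}$$
Using $|\alpha|=m$ and $s_1=\sigma+1/p+(d-1)/t$, we find
$$\rho'+\alpha_rz-b/t+\sum_{u\ne r}H_u(z)-\tau(b,z)=\frac{\Delta}{\Psi_r(l)}(y-z)-\Delta(y-b)\ge\delta_0, \tag{17}$$
where $\delta_0>0$ is the value at $z=z^*$.

Suppose that $(b,z_r)$ is already forced in direction $r$, and let $z_r\le z\le\min(z^*,z_r+\delta_0/(2m))$. By (17), there are $(b_u,z_u)\in\mathcal D(l_u)$ with $b_u\ge z$, $u\ne r$, such that (12) holds with $b_r=b$ and $\tau=\tau(b,z)$.

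Given $O$, choose $x^0\in O$ with the prescribed $r$-th coordinate. Since $d\ge2$, there are disjoint open boxes $O_0,O_1,\dots,O_d\subset O$ such that $x^0\in O_0$ and the $u$-th side of $O_u$ contains $x_u^0$. In each $O_u$, $u\ge1$, place a pattern that forces $(b_u,z_u)$ in direction $u$ at $x_u^0$.

Let $\Omega$ be the box centered at $x^0$ with sides $n^{-b_u}$, and take $\xi,\nu$ from Theorem 3. In $O_0$ place the $(b,z)$-wave centered at $x^0$ with sinusoid $a\cos\nu x_r$, together with the density perturbation $2\theta\cos(\xi\cdot x+\nu x_r)1_\Omega$. We have $\Omega\subset\Omega_0$, since $b_u\ge z$ for $u\neq r$. Theorem 3 now shows that $(b,z)$ is forced in direction $r$.

We may start with $z_r$ close to $b$, so that $(b,z_r)\in\mathcal D(l_r)$. Finitely many such steps reach $z^*$, which proves the claim.

*Conclusion.* The iterates of $\Psi$ starting from $\lambda^\circ$ converge to $\lambda^*$. Each point of $\mathcal D(\lambda_r^*)$ lies in the triangle of some iterate, and so is forced. Thus $\mathcal D(\lambda_r)$ is forced in direction $r$ in both cases, and in case (a) we may take $g=1$.

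Let $\alpha$ attain the minimum in (2). Choose $(b_r,z_r)\in\mathcal D(\lambda_r)$ close to $(0,(1-\lambda_r)y)$ if $(1+2\alpha_r)\lambda_r\le2/t$, and close to $(y,y)$ otherwise. Make the $d$ corresponding patterns present in disjoint boxes. By Lemma 6(a) and (9), a successful sequence would satisfy
$$-\rho'\ge-\tfrac12+\sum_r\big((\tfrac12+\alpha_r)z_r-b_r/t\big).$$
The sum can be made arbitrarily close to $y(d+2m-\Gamma(\lambda))/2$. But
$$\rho'+\frac y2\big(d+2m-\Gamma(\lambda)\big)=\frac{\rho'}{2\rho(\lambda)}>\frac12 .$$
For a sufficiently close choice, therefore, no successful sequence exists. ∎

**Example 1 (a partial derivative).** Let $K=\partial_1^m$ and $t=2$. Over both classes,
$$\Gamma=\min((2m+1)\lambda_1,1)+(d-1)\lambda_2,\qquad\lambda_1=\Delta/(s_1-m).$$
Over $\mathcal P_1$ we have $\lambda_2=\lambda_1$. Over $\mathcal P_0$ we have $\lambda_2=\Delta/(s_1-\min(m\lambda_1,1/2))<\lambda_1$. So rough designs strictly lower the exponent for all parameters allowed by Theorem 4, however close $\kappa$ is to one.

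**Example 2 (the table).** Let $d=m=t=2$, $p=1$, $s=7/2$ and $q=4$. Then $s_1=3$, $\lambda_r^\circ=1/2$ and $1/\rho=14-2\Gamma$.

- For $\partial_1\partial_2$, both coordinates of $\lambda^*$ solve $l(2-l)=1/2$, and equal $1-1/\sqrt2$.
- For $\partial_1^2$, $\lambda^*=(1/2,1/5)$.
- For $\partial_1^2+\partial_2^2$, both coordinates solve $l(3-2l)=1/2$, and equal $(3-\sqrt5)/4$.

Substitution in (2) gives the table in Section 1.

**Remark 1.** The classical linear and minimax exponents for Besov classes have the form (2), with $\Gamma$ replaced by $0$ and by $\min\{(d+2m)d\Delta/(s-m),\,2d/t\}$, respectively. For $t<\infty$ we have $\Gamma(\lambda)>0$, so free knots always improve on the linear exponent. Since $\lambda_r<d\Delta/(s-m)$, they reach the minimax exponent exactly when $\Gamma(\lambda)=2d/t$. For $t=\infty$ all these exponents coincide.

**Remark 2.** We have not determined the logarithmic factors, and the rule in Theorem 1 uses $s$, $p$, $t$ and $K$. Condition (4) always holds for $m=1$. For nonhomogeneous $K$ with $m<s_0<m+(m-1)\Delta$, only the lower bound in Theorem 4(b) is proved.

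## Appendix

**Lemma 1.** *With probability tending to one uniformly over $\mathcal P_0$, the following holds for all boxes $R$ with $|R|\ge v_n/2$ and all polynomials $\pi$ of degree at most $2q$ in each variable:*
$$|(P_n-P)(1_R\pi)|+|(P_n-P)(1_R\pi f)|+|P_n(1_R\pi\varepsilon)|\lesssim\|\pi\|_{L_\infty(R)}(|R|\log n/n)^{1/2}. \tag{A.1}$$
*Consequently, for polynomials $\phi,\psi$ of degree less than $q$ in each variable,*
$$|(P_n-P)(1_R\phi\psi)|\lesssim(\log n)^{-1/2}\|\phi\|_{L_2(R)}\|\psi\|_{L_2(R)}. \tag{A.2}$$

**Proof.** First let $R$ have corners in $n^{-3}\mathbb Z^d$ and volume at least $v_n/4$, and let $\pi$ be a monomial rescaled to $R$. By Conditions 1–3 and Bernstein's inequality, (A.1) holds outside an event of probability $n^{-7d}$. There are $O(n^{6d})$ such boxes. Equivalence of norms extends the bound to all $\pi$.

With probability tending to one, $\max|\varepsilon_i|\lesssim\log n$, and no two observations are within $n^{-3}$ of each other in any coordinate. Replacing a general box by the largest lattice box inside it then removes at most $2d$ observations and volume $O(n^{-3})$. This costs $O(\|\pi\|_{L_\infty(R)}\log n/n)$, which proves (A.1). Finally, (A.2) follows from $\|\phi\|_{L_\infty(R)}\lesssim|R|^{-1/2}\|\phi\|_{L_2(R)}$. ∎

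For two cells, let $[R,R']$ be the largest difference between their indices in any direction. The same notation is used for knot intervals.

**Lemma 2.** *Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(g)$, or the empirical inner product when $T$ is admissible and (A.2) holds. Suppose that $v\in S(T)$ satisfies $|\langle v,\phi\rangle|\le\sum_R\beta_R\|\phi\|_{L_2(R)}$ for all $\phi\in S(T)$, the sum being over cells. Then, for a constant $\gamma<1$,*
$$\|v\|_{L_2(R)}\lesssim\sum_{R'}\gamma^{[R,R']}\beta_{R'} .$$

**Proof.** Divide each tensor B-spline by the square root of the volume of its support. These functions form a Riesz basis of $S(T)$ in $L_2$, with constants independent of the knots; see Schumaker (1981, Chapters 4 and 12). Their Gram matrix for $\langle\cdot,\cdot\rangle$ therefore has its spectrum in a fixed compact subinterval of $(0,\infty)$. Its entries vanish when the indices differ by $q$ or more in some direction.

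Approximating $1/x$ by polynomials on that subinterval shows that the entries of the inverse decay exponentially. The inner product of $v$ with a basis function is at most the sum of the $\beta_R$ over its support. Combining these facts gives the result. ∎

Call $T$ *graded* if any two knot intervals in the same direction satisfy
$$|I|\le12(1+4/\log n)^{[I,I']}|I'| .$$
Uniform grids are graded. For graded knots, a fixed power of a ratio of lengths can be absorbed into $\gamma^{[I,I']}$ by increasing $\gamma<1$. We do this without further mention.

**Lemma 3.** *Let $T$ be graded and $|\alpha|\le m$. In this lemma $t$ may be any index in $[1,\infty]$.*

*(a) $\|h^{-\alpha}\Pi_TF\|_t\lesssim\|h^{-\alpha}F\|_t$, and the same holds for each $Q_r$. Also $\|D^\alpha v\|_t\lesssim\|h^{-\alpha}v\|_t$ for $v\in S(T)$.*

*(b) For a function $F$ of $x_r$, an integer $0\le a\le m$ and a knot interval $I$,*
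$$\|h_r^{-a}(F-Q_rF)\|_{L_t(I)}+\|\partial_r^aQ_rF\|_{L_t(I)}\lesssim\sum_{I'}\gamma^{[I,I']}\|\partial_r^aF\|_{L_t(I')} .$$
*In particular, each $Q_r$ is uniformly bounded on $W^k_t([0,1]^d)$ for $k\le m$.*

*(c) If $T$ is admissible, then on the event of Lemma 1,*
$$|D^\alpha(\hat f_T-\Pi_Tf)|\lesssim(\log n/n)^{1/2}\prod_rh_r^{-1/2-\alpha_r}.$$

**Proof.** Apply Lemma 2 to $\Pi_TF$ with $\beta_R=C|R|^{1/2-1/t}\|F\|_{L_t(R)}$. Equivalence of norms on polynomials gives
$$\|\Pi_TF\|_{L_t(R)}\lesssim\sum_{R'}\gamma^{[R,R']}\|F\|_{L_t(R')}. \tag{A.3}$$
The same argument applies to $Q_r$ in one variable. Insert the weights and apply Young's inequality to obtain the first assertion of (a). The second is Markov's inequality on each cell.

In (b), the case $a=0$ follows from (A.3). For $a\ge1$, let $\pi$ be the Taylor polynomial of $F$ of degree $a-1$ at a point of $I$. If $H$ is the convex hull of $I\cup I'$, then
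$$\|F-\pi\|_{L_t(I')}\le|H|^a\|\partial_r^aF\|_{L_t(H)} .$$
Now $F-Q_rF=(1-Q_r)(F-\pi)$ and $\partial_r^aQ_rF=\partial_r^aQ_r(F-\pi)$. So (A.3) and Markov's inequality give the stated bound. The last assertion follows because $Q_r$ commutes with derivatives in the other variables.

For (c), put $v=\hat f_T-\Pi_Tf$. Then
$$\langle v,\phi\rangle_n=P_n(\phi\varepsilon)+(P_n-P)\big(\phi(f-\Pi_Tf)\big)\qquad(\phi\in S(T)).$$
By (a), $\Pi_Tf$ is bounded. By (A.1), Lemma 2 therefore applies with $\beta_R=C(\log n/n)^{1/2}$. Markov's inequality on each cell completes the proof. ∎

**Lemma 4.** *Suppose that Condition 4 holds, $T$ is graded, and the largest knot spacing $\bar h$ tends to zero. Then $\|\Pi_TF\|_{m,t}\lesssim\|F\|_{m,t}$.*

**Proof.** Put $v=\Pi_TF$, so that $Q(gv)=Q(gF)$. Then
$$v=Q\big(g^{-1}Q(gF)\big)+Q\big(g^{-1}(1-Q)(gv)\big).$$
By Lemma 3(b) and telescoping of $1-Q$, for $1\le k\le m$,
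$$\|v\|_{k,t}\lesssim\|F\|_{k,t}+\sum_r\|(1-Q_r)(gv)\|_{k,t}.$$
We show that each summand is $\lesssim\|v\|_{k-1,t}+\bar h\|v\|_{k,t}$. Induction on $k$, starting from Lemma 3(a), then proves the lemma.

Only derivatives $D^\beta$ with $|\beta|=k$ need attention. Write $D^\beta=\partial_r^aD^{\beta'}$ with $\beta_r'=0$, and commute $D^{\beta'}$ with $Q_r$. By Lemma 3(b), terms in which a derivative falls on $g$ are $\lesssim\|v\|_{k-1,t}$. There remains $\partial_r^a(1-Q_r)(gw)$, where $w=D^{\beta'}v$ is a spline in $x_r$.

Fix the other variables, and let $g_I$ be a value of $g$ on the knot interval $I$. Then $(1-Q_r)(gw)=(1-Q_r)((g-g_I)w)$, and $|g-g_I|\lesssim\bar h(1+[I,I'])$ on $I'$. Apply the local bound of Lemma 3(b) and Leibniz's rule, and take the $L_t$ norm over all $I$ and the other variables. This gives the required estimate. ∎

**Lemma 5.** *The knot set produced by the rule of Section 2 is graded and satisfies (5).*

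**Proof.** Fix $r$, put $\Lambda=\log n$, and define the $(1/\Lambda)$-Lipschitz function
$$H(x)=\min_{0\le i\le J}\{2^{-i}+\operatorname{dist}(x,E_i)/\Lambda\}.$$
If $H(x)\le1/4$, choose $i$ with $2H(x)\le2^{-i}<4H(x)$. The sets $E_i$ decrease, so $\operatorname{dist}(x,E_i)\le\Lambda2^{-i}/2$. The two multiples of $2^{-i}$ enclosing $x$ are therefore knots. Thus $h_r\le4H$, and this is trivial where $H>1/4$.

Conversely, $H\le2^{1-i}$ at a knot inserted at step $i$. Two adjacent knots inserted at steps $i$ and $i'$ are at least $2^{-\max(i,i')}$ apart. Hence $H\le3h_r$. Across one knot interval $H$ changes by a factor of at most $1+4/\Lambda$. This proves that $T$ is graded.

If $h_r(x)\le2^{-i}$ and $i>j_r+1$, then $x$ lies within $3\Lambda2^{-i}$ of $E_{i-1}$, which has $O(M_{ri})$ points. Consequently
$$|\{h_r\le2^{-i}\}|\preceq2^{-J+(J-i)/\lambda_r}\qquad(0\le i\le J),$$
the bound being trivial for $i\le j_r+1$. Also $h_r\ge2^{-J}$. Splitting $I$ according to the dyadic size of $h_r$, and putting $k=J-i$, we get
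$$\|h_r^{-a}\|_{L_t(I)}\preceq2^{J(a-1/t)}\max_{k\ge0}2^{-ka+\min(J-j,\,k/\lambda_r)/t}.$$
The maximum over real $k$ is attained at $0$ or at $\lambda_r(J-j)$. This is (5). ∎

**Lemma 6.** *Let $|I|=n^{-b}$ and $z>b$.*

*(a) Suppose that $T_r$ has resolution $z$ on $I$, and let $z'<z$. Every subinterval of $I$ of length at least $c|I|$ contains at least $n^{z'-b}$ knots. If $|\xi|\lesssim n^{z'}$, then $1_Ie^{i\xi x}$ is within $o(|I|^{1/2})$, in $L_2[0,1]$, of a complex spline with knots $T_r$.*

*(b) Let $\Omega$ be a box with $r$-th side $I$, and let $F$ be a polynomial of degree less than $q$ in $x_r$ between the knots $T_r$. Suppose that $|\zeta_r|\gtrsim n^z$ and that, for some phase $\varphi$,*
$$\|F-\cos(\zeta\cdot x+\varphi)\|_{L_2(\Omega)}=o(|\Omega|^{1/2}).$$
*Then $T_r$ has resolution $z$ on $I$.*

**Proof.** (a) Put $w=n^{-z''}$, where $\max(b,z')<z''<z$. Pieces of length at most $w$ cover all but $o(|I|)$ of $I$, which gives the count.

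Keep the B-splines whose knot intervals all lie in $I$ and have length at most $w$. Give each as coefficient a value of $e^{i\xi x}$ on its support. The resulting spline is bounded by one and vanishes off $I$. It is within $qw|\xi|=o(1)$ of $e^{i\xi x}$ on $I$, except on the long pieces, the two end pieces, and at most $q$ short pieces on either side of each. There are $o(|I|/w)$ long pieces, so the exceptional set has length $o(|I|)$.

(b) Let $z'<z$. On a piece longer than $n^{-z'}$, the number of periods of the sinusoid tends to infinity. Integration by parts against rescaled Legendre polynomials shows that its mean square distance from the polynomials of degree less than $q$ tends to $1/2$, uniformly in the phase. Integrating over the other variables, we see that such pieces have total length $o(|I|)$. ∎
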